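\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ep}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Euclidean random matrix theory without diagrams:
Rayleigh scattering to second order in the inverse density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Ganter and Schirmacher that, up to
second order in the inverse density, the $k^2$ term of the self energy of
euclidean random matrix theory has the low-frequency non-analyticity
$z^{d/2}$ (times a logarithm for even $d$). The sites are uncorrelated. The
force constants are non-negative and isotropic, and their Fourier transform
is integrable together with all its derivatives. One trial function replaces
the enumeration of diagrams. The whole second order then reduces to a single
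integral over two bare propagators, with a numerator that vanishes when
either wave vector does. The proof holds in every dimension and shows that
the amplitudes of both orders are strictly positive. Rayleigh scattering and
the long-time tail follow for the diffusivity truncated at this order.
\end{abstract}
\maketitle

\section{Introduction}

Long waves in a disordered medium are expected to obey Rayleigh's law
\cite{rayleigh}: in $d$ dimensions their inverse mean-free path is
proportional to $\omega^{d+1}$. Euclidean random matrix theory \cite{mpz}
allows one to test this for masses at random sites $r_i$, with the equations
of motion
\be\label{motion}
\ddot u_i=\sum_j t(r_j-r_i)\,(u_j-u_i)=:(Mu)_i .
\ee
The same matrix generates a random walk, $\dot u=Mu$. At long wavelengths
both problems are described by one function $D(z)$. For the walk it is the
Laplace transform of the velocity autocorrelation function $Z(\tau)$. For the
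vibrations it is the squared sound velocity at $z=-\omega^2+i0$. A term
$z^{d/2}$ in $D(z)$ gives both Rayleigh's law and the tail
$Z(\tau)\propto\tau^{-(d+2)/2}$ familiar from other random media \cite{ernst}.

The first studies of the high-density expansion reported a stronger
singularity, $z^{(d-2)/2}$, at second order \cite{parisi}. Ganter and
Schirmacher \cite{gs} showed that it is absent by summing 52 second-order
diagrams; see also Ref.~\cite{gs2}. The simplest derivation known to us is
that of Grigera {\it et al.} \cite{grigera}. They develop combinatorial rules
for repeated site indices, which sort the diagrams into three classes. They
then extract the leading imaginary parts by a substitution rule for the
propagators and find that two of them cancel. A separate field theory gives
them an argument for the cancellation at all orders. Vogel and Fuchs
\cite{vf} trace the cancellation, within a self-consistent theory, to the
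antisymmetry of the vertex. Szamel \cite{szamel} obtains a related theory by
projecting on one and two density fluctuations and making a factorization
approximation.

Here we prove the result of Ref.~\cite{gs} without classifying index
patterns, so that no question of irreducibility or double counting arises.
Both orders are read off from one exact identity, Eq.~(\ref{trial}). The
second order takes the form (\ref{two}), in which no cancellation is left to
be found: its singularity follows by using the first-order estimate twice.
We also show that its amplitude cannot vanish.

The tools are standard. Viewing the medium from the walker and splitting the
generator by polynomial degree are common in the theory of tagged particles
\cite{kv}. Our first two polynomials are the variables of
Ref.~\cite{szamel}, and the use of a trial function is that of variational
perturbation theory \cite{hylleraas}. Partial fractions were already applied
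to the crossed diagrams in Ref.~\cite{gs}.

\section{Formalism}

\subsection{High-density expansion}

Let $N$ sites be independent and uniform in a periodic box of volume $V$, and
let $N,V\to\infty$ at fixed $\rho=N/V$. We put $f=\rho t$,
$\hat f(p)=\int e^{-ip\cdot x}f(x)\,dx$, $\int_p=\int d^dp/(2\pi)^d$ and
\be
\ep_p=\hat f(0)-\hat f(p),\qquad G_p=\frac1{z+\ep_p},\qquad
v_p=\frac{\partial\ep_p}{\partial p_1},\qquad
v_p'=\frac{\partial v_p}{\partial p_1}.
\ee
The self energy is defined by
\be\label{dyson}
G(k,z)=\frac1N\sum_{mn}\Big\langle e^{ik\cdot(r_n-r_m)}[z-M]^{-1}_{mn}\Big\rangle
=\frac1{z+\ep_k-\Sigma(k,z)},\qquad
\Sigma=\sum_{n\ge1}\rho^{-n}\Sigma^{(n)} .
\ee
As in Refs.~\cite{parisi,gs}, one expands in $1/z$, collects the powers of
$1/\rho$ at fixed $f$ (they count repetitions of sites), and sums and
continues each order in $z$. Accordingly, all resolvents below are power
series in a real variable $1/z$, and $O(\rho^{-n})$ refers to each
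coefficient.

We assume that $f$ is non-negative, isotropic, integrable and not zero, and
that $\hat f$ and all its derivatives are integrable. This makes explicit
the convergence and differentiability of wave-vector integrals that are used
tacitly in Ref.~\cite{gs}. It covers Gaussian and exponential force
constants. It implies that $f$ is bounded and decays faster than any power,
that $\ep_p>0$ for $p\ne0$, that $\ep_p\to\hat f(0)>0$ at infinity, and that
$\ep_p=D_0p^2+O(p^4)$ with $D_0>0$.

\medskip\noindent{\bf Theorem.} {\it Under these assumptions, for $d\ge1$ and
$n=1,2$, the limit $\sigma_n(z)=\lim_{k\to0}\Sigma^{(n)}(k,z)/k^2$ exists and
is analytic outside the cut $[-2\hat f(0),0]$. Near $z=0$ it extends
continuously to each side of the cut, and there is a constant $A_n>0$ with}
\be\label{main}
\im\sigma_n(-\lambda+i0)\sim-\pi A_n\lambda^{d/2},\qquad\lambda\downarrow0 .
\ee

\subsection{The medium seen from a site}

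Let $\eta_i$ be the set of positions of the other sites relative to site $i$.
On vectors $u_i=e^{ik\cdot r_i}F(\eta_i)$ the matrix $M$ acts by $F\mapsto LF$,
where
\be\label{L}
LF(\eta)=\frac1\rho\sum_{y\in\eta}f(y)\big[e^{ik\cdot y}F(\eta^y)-F(\eta)\big].
\ee
Here $\eta^y$ is the medium seen from $y$: each site $x\ne y$ moves to $x-y$,
and $y$ is replaced by $-y$. We only average sums of rapidly decaying
functions over tuples of sites. In the thermodynamic limit such averages are
those of a Poisson process $\eta$ of density $\rho$. The scalar product
$(F,F')=\langle\bar FF'\rangle$ is the limit of
$N^{-1}\langle\sum_i\bar u_iu_i'\rangle$. Hence $L$ is symmetric, like $M$,
and $G(k,z)=(1,(z-L)^{-1}1)$.

Let $Q$ subtract the mean, and put $J=QL1=L1+\ep_k$. On functions of mean
zero, $R=(z-QL)^{-1}$ is symmetric. Since $(1,LRJ)=(J,RJ)$, we have
\[
(z-L)(1+RJ)=z+\ep_k-(J,RJ).
\]
The right side is a constant. Applying $(z-L)^{-1}$ and averaging therefore
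gives the usual projection formula
\be\label{schur}
\Sigma=(J,RJ).
\ee

\subsection{Density fluctuations}

With $\xi(dx)=\rho^{-1}\sum_{y\in\eta}\delta_y(dx)-dx$, define for bounded,
rapidly decaying $h$
\[
I_n(h)=\int_{\neq}h(x_1,\dots,x_n)\,\xi(dx_1)\cdots\xi(dx_n),\qquad I_0(c)=c .
\]
The sign $\neq$ means that terms using a site more than once are omitted.
Because $\xi$ has mean zero and variance $dx/\rho$, and is independent on
disjoint sets, these polynomials obey the standard orthogonality relation
\cite{lp}
\be\label{orth}
\big(I_m(h),I_n(h')\big)=\delta_{mn}\,\rho^{-n}\sum_\pi\int
\overline{h(x_1,\dots,x_n)}\,h'(x_{\pi1},\dots,x_{\pi n})\,dx_1\cdots dx_n ,
\ee
where $\pi$ runs over the permutations.

Insert $F=I_n(h)$ in (\ref{L}); we may take $h$ symmetric. The terms of $F$
that avoid the site $y$ produce the kernel $h^+$ below, and those that use it
produce $h^-/\rho$:
\begin{align*}
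h^+(y,x_1,\dots,x_n)&=f(y)\big[e^{ik\cdot y}h(x_1-y,\dots,x_n-y)-h(x_1,\dots,x_n)\big],\\
h^-(y,x_2,\dots,x_n)&=nf(y)\big[e^{ik\cdot y}h(-y,x_2-y,\dots,x_n-y)-h(y,x_2,\dots,x_n)\big].
\end{align*}
The remaining sum $\rho^{-1}\sum_y$ is an integral against $dy+\xi(dy)$. Thus
\be\label{action}
LI_n(h)=I_n(L_0h)+I_{n+1}(h^+)
+\rho^{-1}I_{n-1}\Big(\int h^-dy\Big)+\rho^{-1}I_n(h^-).
\ee
The operator $L_0h=\int h^+dy$ multiplies $\hat h$ by
$-\ep_{p_1+\dots+p_n-k}$.

For $h$ independent of $\rho$, give $\rho^{-m}I_n(h)$ the {\it weight}
$2m+n$. By (\ref{orth}), the scalar product of terms of weights $w,w'$ is a
multiple of $\rho^{-(w+w')/2}$, and is zero if $w+w'$ is odd. The first term
of (\ref{action}) keeps the weight and the other three raise it. So, for
$n\ge1$,
\be\label{lead}
RI_n(h)=I_n\big((z-L_0)^{-1}h\big)+\text{terms of higher weight}.
\ee

\section{First order: $\Sigma^{(1)}(k,z)$}

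By (\ref{L}), $J=I_1(j)$ with $j(y)=f(y)(e^{ik\cdot y}-1)$. As a trial
function for $RJ$ we take its leading term $U=I_1(g)$, where
$g=(z-L_0)^{-1}j$ has the Fourier transform
\be
a_p=(\ep_p-\ep_{p-k})\,G_{p-k}.
\ee
Equation (\ref{action}) gives $(z-QL)U=J-W$ with
$W=I_2(g^+)+\rho^{-1}I_1(g^-)$. Hence $RJ=U+RW$. Using this twice in
(\ref{schur}), together with the symmetry of $R$, we obtain
\be\label{trial}
\boxed{\;\Sigma=(J,U)+(U,W)+(W,RW).\;}
\ee
Since $U$ has weight 1 and the terms of $W$ have weights 2 and 3, the last
two products are $O(\rho^{-2})$. The first is exactly
$\rho^{-1}\Sigma^{(1)}$. Taking $k$ along the first axis, we get
\be\label{one}
\Sigma^{(1)}(k,z)=\int_p(\ep_p-\ep_{p-k})^2G_{p-k},\qquad
\sigma_1(z)=\int_pv_p^2\,G_p .
\ee

The numerator $v_p^2$ vanishes at $p=0$. We record what this implies in a form
that can be used again. Let $X$ be the space of smooth functions $\phi(p)$
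that are integrable with all their derivatives and satisfy $\phi(0)=0$. We
give it the norm $\|\phi\|=\sum_{|\alpha|\le d+4}\int|\partial^\alpha\phi|$,
which bounds the derivatives up to order four uniformly.

\medskip\noindent{\bf Lemma.} {\it For some $\lambda_0>0$ the functionals
$T_z\phi=\int_p\phi(p)G_p$ on $X$ extend, continuously in norm, to the half
disc $|z|\le\lambda_0$, $\im z\ge0$. For real $\phi$ and
$0\le\lambda\le\lambda_0$,
\be\label{lemma}
\im T_{-\lambda}\phi=-\pi\lambda^{d/2}S_\lambda\phi,\qquad
S_0\phi=\gamma\,\nabla^2\phi(0),\qquad
\gamma=\frac{\Omega_d}{4d(2\pi)^dD_0^{1+d/2}} .
\ee
Here the $S_\lambda$ are bounded functionals, also continuous in norm, and
$\Omega_d$ is the area of the unit sphere.}

\medskip\noindent{\it Proof.} For small $\lambda_0$ the region
$\ep_p\le2\lambda_0$ is a ball on which $p^2$ is a smooth function of
$\lambda=\ep_p$. With $\phi_{\rm av}$ the angular average,
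\[
T_z\phi=\int_0^{2\lambda_0}\frac{\lambda^{d/2}S_\lambda\phi}{z+\lambda}\,d\lambda
+\int_{p:\,\ep_p>2\lambda_0}\phi\,G_p,\qquad
S_\lambda\phi=\frac{\Omega_d}{2(2\pi)^d}\Big(\frac{p^2}\lambda\Big)^{d/2}
\frac{dp^2}{d\lambda}\,\frac{\phi_{\rm av}}{p^2}.
\]
The second integral is analytic for $|z|<2\lambda_0$, and real for real $z$
and $\phi$. The function $\phi_{\rm av}$ is even in the radius and vanishes
at $0$. By Taylor's formula, $\phi_{\rm av}/p^2$ is a Lipschitz function of
$p^2$, with constant $O(\|\phi\|)$ and initial value $\nabla^2\phi(0)/(2d)$.
So $\mu(\lambda)=\lambda^{d/2}S_\lambda\phi$, continued by zero to
$\lambda<0$, has H\"older norm $O(\|\phi\|)$ for the exponent $1/2$.

Now use the Plemelj--Privalov theorem \cite{musk}. For such a $\mu$ on an
interval, here $[-2\lambda_0,2\lambda_0]$, the integral
$\int\mu(\lambda)\,d\lambda/(z+\lambda)$ is H\"older continuous up to the
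real axis, away from the end points, with norm bounded by a constant times
that of $\mu$. For real $\mu$ its imaginary part at $-\lambda+i0$ is
$-\pi\mu(\lambda)$. This is the assertion. \hfill$\square$

\medskip
Since $v_p=2D_0p_1+O(|p|^3)$, the choice $\phi=v^2$ proves the theorem for
$n=1$, with
\be\label{A1}
A_1=8\gamma D_0^2 .
\ee

\section{Second order: $\Sigma^{(2)}(k,z)$}

By (\ref{orth}) and (\ref{lead}), the remaining terms of (\ref{trial}) are
\[
(U,W)=\rho^{-2}\int\bar g\,g^-,\qquad
(W,RW)=\Big(I_2(g^+),I_2\big((z-L_0)^{-1}g^+\big)\Big)+O(\rho^{-3}).
\]
Put $s=p+q-k$. The Fourier transform of $g^-$ at $p$ is
$\int_qa_q(\ep_{p-q}-\ep_s)$, and that of $g^+$ at $(q,p)$ is
$-a_p(\ep_s-\ep_q)$. Thus the complete second order is
\be\label{full}
\Sigma^{(2)}(k,z)=\int_p\int_q\Big\{a_pa_q(\ep_{p-q}-\ep_s)
+\tfrac12\big[a_p(\ep_s-\ep_q)+a_q(\ep_s-\ep_p)\big]^2G_s\Big\}.
\ee
Multiplying out the square reproduces the three terms of
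Ref.~\cite{grigera}, where $z$ and $\Sigma$ have the opposite sign.

Off the cut the propagators are bounded, so (\ref{one}) and (\ref{full})
converge absolutely and are analytic in $z$. As $k\to0$ along the positive
first axis, $a_p/|k|$ tends to $b_p=v_pG_p$ in $L^1$ and in $L^2$. Hence
$\sigma_2$ is given by (\ref{full}) with $b$ in place of $a$ and $s=p+q$.

\subsection{Collecting terms}

The mixed term of the square is
\[
b_pb_q(\ep_s-\ep_q)(\ep_s-\ep_p)G_s=b_pb_q(\ep_s-\ep_p-\ep_q-z)+v_pv_qG_s .
\]
Because $b$ is odd, $b_pb_q(\ep_p+\ep_q+z)$ integrates to zero, and
$b_pb_q\ep_{p-q}$ may be replaced by $-b_pb_q\ep_{p+q}$. In the terms
containing $G_s$ we substitute $q\to-p-q$. With $\Delta=\ep_{p+q}-\ep_q$ this
leaves
\be\label{three}
\sigma_2=\int_p\int_q\Big[v_p^2\Delta^2G_p^2G_q-v_pv_{p+q}G_q
-\ep_{p+q}v_pv_qG_pG_q\Big].
\ee
Since $v_pG_p^2=-\partial G_p/\partial p_1$, an integration by parts turns the
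first term into $K\Delta\,G_pG_q$, where
\[
K=v_p'\Delta+2v_pv_{p+q},\qquad\int_qK=0,\qquad\int_pK=\int_pv_pv_{p+q}.
\]
We also have $\Delta\,G_pG_q=(\ep_{p+q}-\ep_p)G_pG_q+G_q-G_p$. Therefore
\be\label{cactus}
\int_p\int_qv_p^2\Delta^2G_p^2G_q
=\int_p\int_q\Big[K\,(\ep_{p+q}-\ep_p)G_pG_q+v_pv_{p+q}G_q\Big].
\ee
The last term removes the middle term of (\ref{three}) for every $z$, and we
arrive at
\be\label{two}
\boxed{\;\sigma_2(z)=\int_p\int_q\Phi(p,q)\,G_pG_q,\qquad
\Phi=K\,(\ep_{p+q}-\ep_p)-\ep_{p+q}v_pv_q .\;}
\ee

\subsection{Low frequencies}

The function $\Phi$ is real, independent of $z$, and integrable with all its
derivatives. Since $v_0=0$ and $K=0$ at $p=0$,
\be
\Phi(0,q)=\Phi(p,0)=0 .
\ee
We can therefore use the lemma in each variable. Indeed, if $E,E'$ are
bounded functionals on $X$, then $q\mapsto E\Phi(\cdot,q)$ lies in $X$, and
$|(E\otimes E')\Phi|\le C_\Phi\|E\|\,\|E'\|$. So
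$\sigma_2(z)=(T_z\otimes T_z)\Phi$ is continuous on the half disc, and
\[
\im\sigma_2(-\lambda+i0)=-\pi\lambda^{d/2}
\big(S_\lambda\otimes\re T_{-\lambda}+\re T_{-\lambda}\otimes S_\lambda\big)\Phi
=-\pi\lambda^{d/2}\big[A_2+o(1)\big],
\]
where
\be\label{A2}
A_2=(S_0\otimes T_0+T_0\otimes S_0)\Phi
=\gamma\int_p\frac1{\ep_p}\nabla_q^2\big[\Phi(q,p)+\Phi(p,q)\big]_{q=0}.
\ee
In particular, there is no term $\lambda^{(d-2)/2}$.

\subsection{The amplitude}

It remains to see that $A_2>0$. With all functions on the right taken at $p$,
\begin{align*}
\nabla_q^2\Phi(q,p)\big|_{q=0}&=2D_0\,\ep\,(\nabla^2\ep+4v')+4D_0|\nabla\ep|^2+4D_0v^2,\\
\nabla_q^2\Phi(p,q)\big|_{q=0}&=\ep\,v'\nabla^2\ep+2\nabla\cdot(v^2\nabla\ep)
+2v'|\nabla\ep|^2-4D_0v^2 .
\end{align*}
Add the two lines, divide by $\ep$ and integrate. The first term of the first
line becomes a total derivative. Put $\theta=v\nabla\ep/\ep$. Integration by
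parts turns the first three terms of the second line into $|\nabla v|^2$,
$2|\theta|^2$ and $2|\theta|^2-4\theta\cdot\nabla v$. The origin gives no
boundary terms, because $v^2\nabla\ep/\ep$ and $v|\nabla\ep|^2/\ep$ are
$O(|p|)$. Hence
\be\label{positive}
A_2=\gamma\int_p\Big[\,4D_0\frac{|\nabla\ep|^2}{\ep}+|\nabla v-2\theta|^2\Big]>0 .
\ee
This completes the proof of the theorem.

\section{Conclusion}

The other forms of the result follow from (\ref{main}). Let
$\mu_n(\lambda)=-\pi^{-1}\im\sigma_n(-\lambda+i0)$. By Cauchy's formula on the
slit disc, $\sigma_n(z)$ differs from
$\int_0^{\lambda_0}\mu_n(\lambda)\,d\lambda/(z+\lambda)$ by a function analytic
at $0$. Put $\nu=\lceil d/2\rceil$ and expand $1/(z+\lambda)$ in $z$, with the
remainder $(-z/\lambda)^\nu/(z+\lambda)$. As $z\to0$ along any ray off the
cut, this gives
\be
\sigma_n(z)-P_n(z)\sim A_n(-z)^\nu\times
\begin{cases}\pi z^{-1/2},&d\text{ odd},\\ \ln(1/z),&d\text{ even},\end{cases}
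\ee
where $P_n$ is a polynomial of degree less than $\nu$. For $d=3$ the leading
non-analytic term of order $k^2$ in $\Sigma^{(n)}$ is thus
$\pi A_nk^2z^{3/2}$.

Now let $D(z)=D_0-\sigma_1/\rho-\sigma_2/\rho^2$ be the diffusivity to second
order, and let $A=A_1/\rho+A_2/\rho^2$. If $\rho$ is large enough that
$D(0)>0$, the mean-free path, defined from $D(-\omega^2+i0)$ as in
Ref.~\cite{gs}, obeys Rayleigh's law:
\be
\frac1{\ell(\omega)}=\frac{2\omega\,\im\sqrt D}{|D|}
\sim\frac{\pi A}{D(0)^{3/2}}\,\omega^{d+1},\qquad\omega\downarrow0 .
\ee
To invert the Laplace transform, we collapse the contour around the cut onto
$[-\lambda_0/2,0]$ and keep the rest of it in $\re z\le-\lambda_0/2$. Up to
an exponentially small error, $\sigma_n$ then corresponds to
$\int_0^{\lambda_0/2}\mu_n(\lambda)e^{-\lambda\tau}d\lambda$, so that
\be
Z(\tau)\sim-A\,\Gamma\Big(\frac{d+2}2\Big)\,\tau^{-(d+2)/2},\qquad\tau\to\infty .
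\ee

Equation (\ref{cactus}) also accounts for the failure of the cactus
approximation \cite{parisi}, which was pointed out in Ref.~\cite{gs}. That
scheme inserts the full propagator in (\ref{one}). Its second order is
therefore the left side of (\ref{cactus}) alone, and the term
$\int_qG_q\int_pv_pv_{p+q}$ survives. The numerator of this term equals
$\int_pv_p^2>0$ at $q=0$, so its imaginary part is of order
$\lambda^{(d-2)/2}$.

As in Ref.~\cite{gs}, these statements concern the first two orders of the
expansion, with $k\to0$ taken before $z\to0$. They say nothing about the
convergence of the series in $1/\rho$. The width of the Brillouin peak also
receives a contribution of the same order in $\omega$ from a term
$k^4z^{(d-2)/2}$ \cite{grigera}, which this limit does not retain.

\end{document}
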